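\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\begin{document}
\title{On the range and strict monotonicity of the optimal wealth flow in continuous incomplete markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the optimal wealth as a function of the initial capital, for utility functions on the real line with reasonable asymptotic elasticity. Prices and the filtration are continuous, and an equivalent martingale measure of finite generalized entropy exists. We prove that the optimal wealth maps $\R$ onto $\R$ in every such market if and only if an explicit integral diverges. In that case the inverse flow solves the conditional problems, as Mania and Tevzadze showed under two further assumptions. Otherwise there is a Brownian market in which, almost surely, the optimal wealth at each positive time is bounded below uniformly in the initial capital. For utilities equal to $-|x|^p\log^\gamma|x|$ near $-\infty$, with $p>1$ and $\gamma\ge0$, such a market exists exactly when $\gamma>p$. For $C^2$ utilities whose risk aversion grows at most linearly, a second integral test decides whether optimal wealths started from different capitals can coalesce.
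\end{abstract}

\section{Introduction}

Let $S$ be a continuous semimartingale of discounted prices on a space $(\Omega,F_T,P)$ with a filtration $F=(F_t)_{t\le T}$, $T<\infty$. The filtration satisfies the usual conditions, $F_0$ is trivial, and all local martingales are continuous. We write $\M^e$ and $\M^a$ for the sets of equivalent and of absolutely continuous local martingale measures for $S$.

By a \emph{utility function} we mean an increasing, strictly concave $C^1$ function $U:\R\to\R$ with $U'(\infty)=0$, $U'(-\infty)=\infty$ and reasonable asymptotic elasticity:
\begin{equation}\label{ae}
\limsup_{x\to\infty}\frac{xU'(x)}{U(x)}<1,\qquad \liminf_{x\to-\infty}\frac{xU'(x)}{U(x)}>1 .
\end{equation}
After an affine change we may, and do, assume that $U(0)=U'(-1)=1$. The conjugate $\wt U(z)=\sup_x(U(x)-xz)$ then satisfies, for some $\kappa>0$ and all $z,\lambda>0$,
\begin{equation}\label{dil}
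\wt U(z)\ge 1\vee z,\qquad z|\wt U'(z)|\le\kappa\wt U(z),\qquad
\wt U(\lambda z)\le(\lambda\vee\lambda^{-1})^\kappa\,\wt U(z).
\end{equation}
For the first inequality take $x=0$ and $x=-1$ in the supremum. The second restates \eqref{ae}, and the third follows from it by integration.

Put $\M_f=\{Q\in\M^a:E\wt U(dQ/dP)<\infty\}$ and $\M_f^e=\M_f\cap\M^e$. We call the model a \emph{market} (for $U$) if $\M^e_f\ne\emptyset$. This is equivalent to Assumption~1 of \cite{MT}, which asks that for each $y>0$ the minimum of $E\wt U(y\,dQ/dP)$ be finite and attained in $\M^e$. Indeed, finiteness follows from \eqref{dil}, and a minimizer in $\M^a$ exists by \cite[Theorem 2.2]{S1}. It is equivalent to $P$: otherwise, as $\wt U'(0+)=-\infty$, mixing in a small amount of a measure from $\M_f^e$ would lower the value.

We use the following results of Schachermayer \cite{S1,S3}. In any market the maximal expected utility $V(x)$ from capital $x$ is finite and $C^1$, and $V'$ is a decreasing bijection of $\R$ onto $(0,\infty)$. Let $Q(x)\in\M_f^e$ be the dual minimizer for $y=V'(x)$, and put $Z_t(x)=V'(x)E[dQ(x)/dP\,|F_t]$. The optimal wealth $X(x)=x+\int\pi(x)\,dS$ satisfies
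\[
U'(X_T(x))=Z_T(x),\qquad U(X_T(x))\in L^1(P).
\]
It is a martingale under $Q(x)$ and a supermartingale under every $Q\in\M_f$. Note that we index $Z$ by the capital $x$ rather than by $y$.

Mania and Tevzadze \cite[Proposition 1 and Theorem 1]{MT}, building on \cite{MT15}, showed that $x\mapsto X_t(x)$ is an increasing bijection of $\R$. They deduced that the optimal wealth of an investor who starts at a stopping time $\tau$ with capital $x$ is
\begin{equation}\label{flow}
X_t(\tau,x)=X_t\big(X_\tau^{-1}(x)\big),\qquad t\ge\tau .
\end{equation}
The inverse flow is the basis of their approach to the backward stochastic PDE for the value function. With $R=-U''/U'$, their result requires two further hypotheses (Assumptions 2 and 3 of \cite{MT}):
\begin{gather}
\liminf_{x\to-\infty}dQ(x)/dP>0\quad\text{a.s.},\label{A2}\\
0<c_1<R<c_2<\infty .\label{A3}
\end{gather}
Condition \eqref{A2} is a condition on the unknown dual solution.

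We determine how far this result extends. In a complete market $X_T(x)=-\wt U'(V'(x)\,dQ/dP)$ is always a bijection, so the question concerns incomplete markets. In Section~2 we show that $X_t(\cdot)$ is always continuous and nondecreasing, and that \eqref{flow} holds whenever $x$ lies in the range of $X_\tau$. What remains is to find the range. Put
\[
\phi(x)=U'(-x),\qquad
\I(U)=\int_1^\infty\ \inf_{1\le a\le b}\Big(\frac ab+\frac{\phi(b)}{x\,\phi(x)\,\phi(a)}\Big)\,dx .
\]
Our main result, Theorem~1 of Section~4, is the following alternative.
\begin{itemize}
\item If $\I(U)=\infty$, then in every market the range is $\R$ and \eqref{flow} holds.
\item If $\I(U)<\infty$, then in some market, with probability one, $\inf_xX_t(x)>-\infty$ for all $t>0$. The optimal wealth of an infinitely indebted investor becomes finite at once, and \eqref{flow} fails.
\end{itemize}
It follows that under \eqref{A3} the hypothesis \eqref{A2} can be dropped, whereas neither half of \eqref{A3} suffices alone. The answer is not monotone in the size of the penalty for debt. Formula \eqref{flow} holds in all markets if, near $-\infty$, the utility is $-x^2\log^2|x|$, or $-|x|^3$, or $-e^{|x|}$. It fails in some market for $-x^2\log^3|x|$.

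In Section~5 we treat strict monotonicity, for $U\in C^2$ with $R(x)\le C(1+|x|)$. Within this class Theorem~2 gives a necessary and sufficient integral condition. The two tools common to both theorems are collected in Section~3. We do not study differentiability of the flow or of the value function.

The closest earlier results are the sufficient conditions of \cite{MT15,MT}. We know of no earlier necessary condition. For utilities on the half-line, Kramkov and S\^\i rbu \cite{KS} differentiate $X_T(x)$ in probability and show that in general semimartingale models the derivative need not be positive. Higher derivatives are studied in \cite{MSZ}. El Karoui and Mrad \cite{EM} obtain monotone optimal flows from regularity conditions on the coefficients of the associated SDEs. Theorem~2 can be viewed as a nonlinear relative of the theorem of Delbaen and Schachermayer \cite{DS} on the equivalence of the variance-optimal measure.

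Below, $C$ denotes a finite constant that may change from line to line.

\section{Continuity of the optimal wealth and the conditional problems}

We begin with a form of the usual argument that optimal paths do not cross.

\begin{lemma}\label{comp}
Let $s\in[0,T]$, $A\in F_s$ and $Q^1,Q^2\sim P$. Let $X^1,X^2$ be continuous adapted processes such that, on $A$, $U'(X^i_T)$ is a positive constant multiple of $dQ^i/dP$. Suppose that $D=(X^2-X^1)1_A$ is a $Q^1$-supermartingale and a $Q^2$-submartingale on $[s,T]$, and that $D_s\ge0$. Then $D\ge0$ on $[s,T]$, and $D$ vanishes after its first zero.
\end{lemma}

\begin{proof}
Let $\sigma=\inf\{t\ge s:D_t=0\}$ and $\Gamma=\{\sigma\le T\}$. Optional stopping gives $E^{Q^1}[D_T1_\Gamma]\le0\le E^{Q^2}[D_T1_\Gamma]$. Hence
\[
E\big[(U'(X^1_T)-U'(X^2_T))D_T1_\Gamma\big]\le0 .
\]
Since $U'$ is strictly decreasing, $D_T=0$ on $\Gamma$. Off $\Gamma$ we have $D_T>0$ by continuity. Finally, $E^{Q^1}[D_T|F_t]\le D_t\le E^{Q^2}[D_T|F_t]$, and both bounds are nonnegative and vanish on $\{\sigma\le t\}$.
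\end{proof}

\begin{proposition}\label{cont}
In every market there are versions of $X$ and $Z$ with the following properties outside one null set.
\begin{itemize}
\item[(i)] $X_t(x)$ and $Z_t(x)$ are jointly continuous. In the variable $x$, $X$ is nondecreasing and $Z$ is nonincreasing. If $X_t(a)=X_t(b)$, then $X(a)=X(b)$ on $[t,T]$.
\item[(ii)] As $x\to\infty$, $X_t(x)\to\infty$ and $Z_t(x)\to0$ uniformly in $t$.
\item[(iii)] If $\inf_xX_T(x)=-\infty$ a.s., then $X_t(x)\to-\infty$ and $Z_t(x)\to\infty$ uniformly in $t$ as $x\to-\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
For $a<b$ apply Lemma~\ref{comp} to $X(a),X(b)$ and $Q(a),Q(b)$. We get that $X(a)\le X(b)$ and that these processes agree after they meet. Also $Z_T(a)\ge Z_T(b)$, whence $Z(a)\ge Z(b)$.

Let $[a,b]=[-2^k,2^k]$, and let $a_0<\dots<a_{2^n}$ divide it into equal parts. Put
\[
D^i=X(a_i)-X(a_{i-1}),\qquad G^i=Z(a_{i-1})-Z(a_i).
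\]
Each $D^iG^i$ is a nonnegative local martingale, so
\[
E\sum_iD^i_TG^i_T\le2^{-n}(b-a)(V'(a)-V'(b)).
\]
The variables $\delta_n=\max_iD^i_T$ decrease in $n$. On the event $\{\lim\delta_n>0\}$ the sums above stay bounded away from zero, because $U'$ is continuous and strictly decreasing on $[X_T(a),X_T(b)]$. By Fatou's lemma $\delta_n\downarrow0$ a.s. Then also $\varepsilon_n=\max_iG^i_T\downarrow0$.

Since $D^i$ is a $Q(a_i)$-submartingale,
\[
\max_iD^i_t\le\frac{E[Z_T(a)\delta_n|F_t]}{Z_t(b)},\qquad \max_iG^i_t\le E[\varepsilon_n|F_t].
\]
Here $Z_T(a)\delta_0$ and $\varepsilon_0$ are integrable. By Doob's inequality and monotonicity in $n$, the right-hand sides tend to zero uniformly in $t$, a.s. So $X$ and $Z$ extend continuously from dyadic to real $x$. By the ordering already proved, the extensions are versions of $X(x)$ and $Z(x)$. The last assertion of (i) passes from dyadic to real pairs by monotonicity and continuity.

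As $x\to\infty$ we have $EZ_T(x)=V'(x)\to0$. Hence $\sup_tZ_t(x)\to0$ and $X_T(x)\to\infty$. For $x$ of either sign, $|X(x)-X(0)|$ is a nonnegative $Q(0)$-local martingale. Thus for each $K>0$
\begin{align*}
|X_t(x)-X_t(0)|&\ge E^{Q(0)}\big[\,|X_T(x)-X_T(0)|\wedge K\,\big|F_t\big],\\
Z_t(x)&\ge E[Z_T(x)\wedge K|F_t].
\end{align*}
Doob's inequality now gives the remaining limits in (ii) and (iii).
\end{proof}

We always use these versions. The conditional problems at a stopping time $\tau$ are posed as in \cite[Section 2]{MT}. The primal problem is to maximize $E[U(W_T)|F_\tau]$ over the processes $W_t=x+\int_\tau^t\pi\,dS$ that are generalized supermartingales under every $Q\in\M_f$. By this we mean that $1_{A_k}(W_{t\vee\tau}-x)$ is a $Q$-supermartingale for some sets $A_k\in F_\tau$ increasing to $\Omega$. The dual problem is to minimize $E[\wt U(Y)|F_\tau]$ over $Y=y\rho_T/\rho_\tau$, where $\rho$ is the density process of a measure in $\M^e$.

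\begin{proposition}\label{cond}
In any market, let $\xi$ be a real $F_\tau$-measurable random variable. Then $(X_t(\xi))_{t\ge\tau}$ and $Z_T(\xi)$ solve the conditional problems with $x=X_\tau(\xi)$ and $y=Z_\tau(\xi)$.
\end{proposition}

\begin{proof}
By partitioning $\Omega$ into $F_\tau$-measurable sets we may assume $|\xi|\le k$. Choose $F_\tau$-measurable $\xi_n\to\xi$ with finitely many values in $[-k,k]$. The processes $X_{t\vee\tau}(\xi_n)-X_\tau(\xi_n)$ are the integrals of $\pi(\xi_n)1_{(\tau,T]}$, and they converge uniformly by Proposition~\ref{cont}. They are continuous $Q(0)$-local martingales, so the brackets of their differences tend to zero in probability. The limit is therefore again an integral with respect to $S$.

We have $|X(\xi_n)|\le|X(-k)|+|X(k)|$ and $Z(\xi_n)\le Z(-k)$. Dominated convergence shows that, from time $\tau$ on, $X(\xi)$ is a supermartingale under every $Q\in\M_f$. In the same way $Z(\xi)$ and $Z(\xi)X(\xi)$ are martingales and $Z(\xi)(S-S_\tau)$ is a local martingale. Hence both candidates are feasible. For the dual one, take $\rho_t$ proportional to $Z_{t\wedge\tau}(0)Z_{t\vee\tau}(\xi)/Z_\tau(\xi)$.

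Now let $W$ and $Y=y\rho_T/\rho_\tau$ be feasible. Let $A\in F_\tau$ be a set on which $E[\wt U(Y)|F_\tau]$ and $|\log(Z_\tau(0)/y)|$ are bounded. By \eqref{dil}, the measure with density
\[
\big(1_AZ_\tau(0)\rho_T/\rho_\tau+1_{A^c}Z_T(0)\big)/V'(0)
\]
belongs to $\M_f$. So $E[YW_T|F_\tau]\le xy$ on $A$. Such sets $A$ exhaust $\{E[\wt U(Y)|F_\tau]<\infty\}$, and therefore
\[
E[U(W_T)|F_\tau]\le E[\wt U(Y)|F_\tau]+xy .
\]
For $W=X(\xi)$ and $Y=Z_T(\xi)=U'(X_T(\xi))$ the two sides are finite and equal. This proves that both are optimal.
\end{proof}

\section{A martingale inequality and a class of Brownian markets}

The positive parts of both theorems come from the next lemma. The separately concave function behind it is of the kind used by Burkholder \cite{B} for weak type inequalities and by \v Sver\'ak \cite{Sv} in the study of rank-one convexity.

\begin{lemma}\label{weak}
Let $D$ and $G$ be continuous processes. Suppose that, under a measure $Q$, $D$ is a submartingale, $G$ is a martingale and $DG$ is a supermartingale. If $0<u\le D_0$ and $0<v\le G_0$, then
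\[
E^Q\big[(u-D_T)^+(v-G_T)^+\big]\le E^Q\big[(u-D_T)^+(G_T-v)^++(D_T-u)^+(v-G_T)^+\big].
\]
\end{lemma}

\begin{proof}
The process $M=(D-u)(G-v)$ is a supermartingale. If $\sigma$ is its first zero, then $E^Q[M_T1_{\{\sigma\le T\}}]\le0$. By continuity $\{D_T<u\}\subset\{\sigma\le T\}$. So the left-hand side is at most $E^Q[M_T^+1_{\{\sigma\le T\}}]\le E^QM_T^-$, and $E^QM_T^-$ is the right-hand side.
\end{proof}

In the counterexamples, wealth and marginal utility move in turns. Such pairs are the bi-martingales of Aumann and Hart \cite{AH}, and the arrangement in steps is modelled on Faraco's staircase laminates \cite{F}.

Let $B,B^\perp$ be independent Brownian motions under a measure $Q$, let $F$ be their augmented filtration, and let $S=B$. Take a random variable $\zeta>0$ with
\begin{equation}\label{zeta}
E^Q\big[\wt U(\zeta)/\zeta\big]<\infty .
\end{equation}
Since $\wt U\ge1$, we can define a probability $P$ by $dP/dQ=c/\zeta$. All $P$-local martingales are continuous, and $Q\in\M_f^e$ by \eqref{dil} and \eqref{zeta}. We call the result a \emph{Brownian market}. If a density $dQ'/dQ$ is bounded, is bounded away from zero, and has a density process that is an integral with respect to $B^\perp$, then $Q'\in\M_f^e$ too.

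Our variables $\zeta$ will be built from \emph{stages}, which are non-overlapping time intervals indexed by $n\ge n_0$. Let $q_n,r_n\in(0,1)$ with $\sum(q_n+r_n)<\infty$. Choose
\begin{itemize}
\item an event $H_n$ with $Q(H_n)=q_n$, determined by the increment of $B$ over the first half of stage $n$;
\item an event $N_n$ with $Q(N_n)=r_n$, determined by the increment of $B^\perp$ over the second half.
\end{itemize}
Thus $H_n$ can be hedged and $N_n$ cannot. Almost surely only finitely many of these events occur. The \emph{outcome} is the earliest one in time that occurs, or ``none''. Let $A_n$ be the event that none of them occurs before stage $n$.

Let $f$ be a function of the outcome that is integrable on $A_n$, and consider $E^Q[f1_{A_n}|F_t]$ from the start of stage $n$ onwards. During a half-stage it moves only if no event has yet occurred. Its increment is then a constant times that of $Q(H_j|F_t)$ or $Q(N_j|F_t)$. The constant, which we call the \emph{gap} of $f$ at that event, is the value of $f$ for that outcome minus the mean of $f$ given that neither this event nor an earlier one occurs. Consequently the martingale is an integral with respect to $B$ if the gaps at all $N_j$ vanish. It is an integral with respect to $B^\perp$ if the gaps at all $H_j$ vanish.

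\section{The range of the optimal wealth}

For $a\ge1$ we have $\wt U'(\phi(a))=a$ and $\wt U(\phi(a))=U(-a)+a\phi(a)$. Together with \eqref{dil} this gives
\begin{equation}\label{growth}
\frac{\wt U(\phi(a))}{\phi(a)}\le2a,\qquad
\frac ba\le2\kappa\Big(\frac{\phi(b)}{\phi(a)}\Big)^{\kappa}\qquad(1\le a\le b).
\end{equation}
We write
\[
h(x)=\frac1{x\phi(x)},\qquad
\Theta(\ell)=\inf_{1\le a\le b}\Big(\frac ab+\ell\,\frac{\phi(b)}{\phi(a)}\Big),
\]
so that $\I(U)=\int_1^\infty\Theta(h(x))\,dx$. The symbols $X_\tau^{-1}(x)$ and $Z_\tau^{-1}(y)$ denote least preimages.

\begin{theorem}\label{main}
Let $U$ be a utility function.
\begin{itemize}
\item[(a)] Suppose $\I(U)=\infty$. Then in every market, almost surely, $X_t(\R)=\R$ and $Z_t(\R)=(0,\infty)$ for all $t$. For every stopping time $\tau$, $x\in\R$ and $y>0$, the conditional problems are solved by $X_t(X_\tau^{-1}(x))$, $t\ge\tau$, and by $Z_T(Z_\tau^{-1}(y))$. Moreover, $X_s(X_t^{-1}(x))$ is jointly continuous in $(s,t,x)$, $t\le s$.
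\item[(b)] Suppose $\I(U)<\infty$. Then there is a Brownian market in which, almost surely,
\[
\inf_{x\in\R}X_t(x)>-\infty\ \text{ for all }t\in(0,T],\qquad\lim_{x\to-\infty}\frac{dQ(x)}{dP}=0 .
\]
In particular, for each $t>0$, $P(x\in X_t(\R))\to0$ as $x\to-\infty$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
We integrate the inequality of Lemma~\ref{weak} along a curve. The function $\Theta$ is concave and $\Theta(0+)=0$. Also $\Theta(\ell)-\ell$ is nondecreasing, and \eqref{growth} implies $\Theta(\ell)/\ell\to\infty$ as $\ell\downarrow0$. For $0<\ell\le1$ put
\[
u(\ell)=h^{-1}(\ell),\qquad v(\ell)=\Theta'(\ell+).
\]
Both functions are nonincreasing, are at least $1$, and tend to infinity as $\ell\downarrow0$. By Fubini's theorem $\int_0^1(u-1)v\,d\ell=\I(U)=\infty$. Hence
\begin{equation}\label{div}
\int_0^1(u-m)^+(v-m)^+d\ell=\infty\qquad\text{for every }m>0 .
\end{equation}

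Let $x<0$, $Q=Q(0)$, $D=-X(x)$ and $G=Z(x)/Z(0)\ge1$. Under $Q$ the process $D$ is a submartingale, while $G$ and $DG$ are martingales. We bound the two terms on the right in Lemma~\ref{weak} uniformly in $x$.

For $d\ge1$, \eqref{growth} gives
\[
\int_0^1(u-d)^+d\ell=\int_d^\infty h\le C/\phi(d).
\]
For $d<1$ the integral on the left is at most $C+d^-$. In this case $\phi(d)\le1$, and $d^-\phi(d)\le U(-d)^+$ by concavity. Since $Z_T(x)=\phi(D_T)$ and $X_T(x)\le X_T(0)$, we obtain
\begin{equation}\label{first}
E^Q\Big[G_T\int_0^1(u-D_T)^+d\ell\Big]\le\frac{C+E[U(X_T(0))^+]}{V'(0)}<\infty .
\end{equation}

Next put $a=1\vee(-X_T(0))$ and $b=a\vee D_T$. Then $\phi(b)/\phi(a)\le G_T$, so $\Theta(\ell)\le a/b+\ell G_T$ for all $\ell$. Therefore
\[
\int_0^1(v-G_T)^+d\ell=\sup_{0<\ell\le1}\big(\Theta(\ell)-\ell G_T\big)\le\frac ab ,
\]
and
\begin{equation}\label{second}
E^Q\Big[D_T^+\int_0^1(v-G_T)^+d\ell\Big]\le1+E^Q|X_T(0)|<\infty .
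\end{equation}

Let $K$ be the sum of the bounds in \eqref{first} and \eqref{second}. Let $\Gamma_m$ be the event that $D_T\le m$ and $G_T\le m$ for all $x<0$. Given $\varepsilon\in(0,1)$, take $x$ so negative that $D_0=-x\ge u(\varepsilon)$ and $G_0=V'(x)/V'(0)\ge v(\varepsilon)$. Integrating Lemma~\ref{weak} over $\ell\in[\varepsilon,1]$ gives
\[
Q(\Gamma_m)\int_\varepsilon^1(u-m)^+(v-m)^+d\ell\le K .
\]
By \eqref{div}, $Q(\Gamma_m)=0$. Since $G_T=\phi(D_T)/Z_T(0)$, the union of the $\Gamma_m$ is the event $\{\inf_xX_T(x)>-\infty\}$. This event is therefore null.

The statements on the ranges now follow from Proposition~\ref{cont}. The least preimages are $F_\tau$-measurable, so Proposition~\ref{cond} applies to them.

Finally, let $(s_n,t_n,x_n)\to(s,t,x)$ with $t_n\le s_n$. The sequence $X_{t_n}^{-1}(x_n)$ is bounded by Proposition~\ref{cont}(ii), (iii). Each of its limit points $\xi$ satisfies $X_t(\xi)=x$, and hence $X_s(\xi)=X_s(X_t^{-1}(x))$ by Proposition~\ref{cont}(i). This proves joint continuity.
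\end{proof}

\begin{proof}[Proof of (b)]
\emph{Choice of parameters.} By monotonicity, $\sum_{n\ge1}2^n\Theta(h(2^n))\le2\I(U)$. So there are $1\le a_n\le b_n'$ with
\[
\sum_{n\ge1}\Big(\frac{2^na_n}{b'_n}+\frac{\phi(b'_n)}{\phi(a_n)\phi(2^n)}\Big)<\infty .
\]
Put $y_n=\sum_{j\le n}\phi(b_j')/\phi(a_j)$, and define $b_n\ge b_n'$ by $\phi(b_n)=y_n\phi(a_n)$. By \eqref{growth} we have $\sum_{n\ge j}1/\phi(2^n)\le C/\phi(2^j)$. Hence
\begin{equation}\label{sum}
\sum_{n\ge1}\Big(\frac{2^{n+1}a_n}{b_n}+\frac{y_n}{\phi(2^n)}\Big)<\infty .
\end{equation}
Choose $n_0\ge2$ so that the terms of \eqref{sum} are less than $1$ for $n\ge n_0$. For such $n$ define $q_n,r_n\in(0,1)$ by
\begin{equation}\label{steps}
2^{n+1}=q_nb_n+(1-q_n)2^n,\qquad y_n=r_n\phi(2^n)+(1-r_n)y_{n-1}.
\end{equation}
Then $q_n\le2^{n+1}/b_n$ and $r_n\le y_n/\phi(2^n)$, so $\sum(q_na_n+r_n)<\infty$.

\emph{The market.} Let stage $n$ be $[s_n,2s_n]$, where $s_n=2^{-n}T$. Thus stages with larger index come earlier, and they accumulate at time $0$. Define three functions of the outcome:
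\[
\begin{array}{c|ccc}
\text{outcome}&\hat X&\hat G&\zeta\\ \hline
H_n&-b_n&y_n&\phi(a_n)\\
N_n&-2^n&\phi(2^n)&1\\
\text{none}&-2^{n_0}&y_{n_0-1}&\phi(2^{n_0})/y_{n_0-1}
\end{array}
\]
In every row $U'(\hat X)=\hat G\zeta$. By \eqref{growth},
\[
E^Q[\wt U(\zeta)/\zeta]\le C+2\sum q_na_n<\infty ,
\]
so $\zeta$ defines a Brownian market.

On $A_n$ the pair $(\hat X,\hat G)$ takes finitely many values. By \eqref{steps} and induction on $n$, its conditional $Q$-mean is
\begin{align*}
&(-2^{n+1},y_n)&&\text{given }A_n,\\
&(-2^n,y_n)&&\text{given }A_n\setminus H_n,\\
&(-2^n,y_{n-1})&&\text{given }A_n\setminus(H_n\cup N_n).
\end{align*}
So $\hat X$ has zero gap at every $N_j$, and $\hat G$ has zero gap at every $H_j$.

It follows that $\hat X^n_t=E^Q[\hat X1_{A_n}|F_t]$, $t\ge s_n$, is a bounded wealth process. In particular it is a martingale on $[s_n,T]$ under every measure in $\M^e$. It also follows that
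\[
dQ^n/dQ=1_{A_n}\hat G/y_n+1_{A_n^c}
\]
defines a measure $Q^n\in\M_f^e$. On $A_n$ the variable $U'(\hat X)$ is a constant multiple of $dQ^n/dP$.

\emph{Comparison.} Fix $x\in\R$. Apply Lemma~\ref{comp} with $s=s_n$ and
\begin{gather*}
(X^1,Q^1)=(\hat X^n,Q^n),\qquad(X^2,Q^2)=(X(x),Q(x)),\\
A=A_n\cap\{X_{s_n}(x)\ge-2^{n+1}\}.
\end{gather*}
We get $X_T(x)\ge\hat X$ on this set. Almost every $\omega$ belongs to it for all large $n$, because $A_n\uparrow\Omega$ a.s.\ and $X_{s_n}(x)\to x$. Hence, almost surely,
\[
X_T(x)\ge\hat X\qquad\text{for all }x\in\R .
\]
For $t\ge s_n$ we have $X_t(x)\ge E^Q[X_T(x)|F_t]\ge\hat X_t^n$ on $A_n$, which proves the first assertion. The second follows from $dQ(x)/dP\le U'(\hat X)/V'(x)$.
\end{proof}

Part (a) gives existence of the conditional optimizers and their continuity in the starting point. These are conditions d) and e) of \cite{MT}, which Theorem~3 of that paper verifies in complete markets. We now evaluate the test.

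\begin{corollary}\label{ex}
\begin{itemize}
\item[(i)] $\I(U)=\infty$ if, on $(-\infty,-1]$, $U$ is twice differentiable and either \eqref{A3} holds or $|x|R(x)$ is nondecreasing in $|x|$.
\item[(ii)] Let $\phi(x)\asymp x^{p-1}L(x)$ on $[1,\infty)$, where $p>1$ and $L$ is positive, nondecreasing and slowly varying. Then $\I(U)=\infty$ if and only if
\begin{equation}\label{KO}
\int^\infty\frac{dx}{|U(-x)|^{1/p}}=\infty .
\end{equation}
For $L(x)\sim\log^\gamma x$ with $\gamma\ge0$, this means $\gamma\le p$.
\item[(iii)] There are smooth utility functions with $\I(U)<\infty$ and $0<R\le c_2$. There are others with $\I(U)<\infty$ and $R\ge1$.
\end{itemize}
\end{corollary}

\begin{proof}
(i) In both cases there is $c\in(0,1]$ such that $\phi(\lambda a)\ge\phi(c\lambda)\phi(a)$ for all $\lambda,a\ge1$. Under \eqref{A3} take $c=c_1/c_2$, and note that
\[
\phi(\lambda a)/\phi(a)\ge e^{c_1(\lambda-1)}\ge\phi(c\lambda).
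\]
In the other case $\log\phi(e^s)$ is convex on $[0,\infty)$ and vanishes at $0$, so we may take $c=1$. Now if $b/a\le x/c$, then $a/b\ge c/x$. If $b/a>x/c$, then $h(x)\phi(b)/\phi(a)\ge1/x$. Thus $\Theta(h(x))\ge c/x$.

(ii) Here $\inf_{a\ge1}\phi(\lambda a)/\phi(a)\asymp\lambda^{p-1}$ for $\lambda\ge1$. So $\Theta(\ell)\asymp\ell^{1/p}$ for $\ell\le1$. Also $x\phi(x)\asymp|U(-x)|$ for large $x$.

(iii) For the first claim take the example in (ii) with $\gamma>p$, continued smoothly so as to be exponential near $+\infty$.

For the second, let $d_k=2^{3^k}$. Choose a smooth $f=\log\phi$ on $\R$ with $f(1)=0$ and $f'\ge1$, such that $f'=1$ on each $[d_k,d_k^2]$ and $f(d_k)\ge d_k^{19}$. Then $R\ge1$, which implies \eqref{ae}. For $x\in[d_{k-2},d_{k-1}]$ take $(a,b)=(d_k,d_k^2)$. Since $d_k^2=d_{k-2}^{18}\le f(x)/2$, we get
\[
\Theta(h(x))\le x^{-3}+e^{-f(x)/2},
\]
which is integrable.
\end{proof}

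The integral in \eqref{KO} is the Keller--Osserman integral (\cite{K,O} for $p=2$). Its convergence is the classical criterion for a nonlinear elliptic equation to have solutions that are infinite on the boundary. The wealth $\hat X$, which starts from $-\infty$, plays the part of such a solution.

\begin{remark}
Heavy tails are unavoidable in Theorem~\ref{main}(b). Suppose some $Q\in\M_f^e$ has a density process $\rho$ with $E\rho_T^{\kappa+1}<\infty$. This holds, for instance, if the mean-variance tradeoff is bounded. Then the conclusions of (a) hold in that market, whatever the value of $\I(U)$.

To see this, apply Lemma~\ref{weak} to $D=-X(x)$ and $G=Z(x)/\rho$, with $u\ge1$ and $v=\phi(u)$. For all sufficiently negative $x$,
\begin{multline*}
E^Q\Big[\Big(1-\frac{D_T}u\Big)^+\Big(1-\frac{G_T}v\Big)^+\Big]\\
\le E\Big[\Big(1-\frac{D_T}u\Big)^+\frac{\phi(D_T)}{\phi(u)}\Big]+E^Q\Big[\frac{D_T^+}u\Big(1-\frac{G_T}v\Big)^+\Big].
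\end{multline*}
The first integrand on the right is at most $1+U(X_T(0))^+$. The second is at most $1+2\kappa\rho_T^\kappa$, by \eqref{growth}. Both tend to zero if we let $x\to-\infty$ and then $u\to\infty$. The integrand on the left tends to the indicator of $\{\inf_xX_T(x)>-\infty\}$, so this event is null.
\end{remark}

\section{Strict monotonicity of the optimal wealth}

For $0<g\le1$ define a weighted modulus of continuity of $\wt U'$, and the associated integral, by
\[
\mu(g)=\sup_{z>0}\frac{z\big(\wt U'((1+g)z)-\wt U'(z)\big)}{\wt U(z)},\qquad
\J(U)=\int_0^1\frac{dg}{\sqrt{g\,\mu(g)}} .
\]
The function $\mu$ is positive and nondecreasing, and it is finite by \eqref{dil}. The condition $\J(U)=\infty$ has the same form as V\'azquez's condition \cite{V} for the strong maximum principle.

\begin{theorem}\label{mono}
Let $U\in C^2$ be a utility function with $R(x)\le C(1+|x|)$ for all $x$.
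\begin{itemize}
\item[(a)] If $\J(U)=\infty$, then in every market, almost surely, $X_t(\cdot)$ is strictly increasing for all $t$.
\item[(b)] If $\J(U)<\infty$, then for each $\varepsilon>0$ there are a Brownian market and capitals $x_1<x_2$ such that
\[
P\big(X_t(x_1)=X_t(x_2)\text{ for all }t\in[T/2,T]\big)>1-\varepsilon .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Put
\[
v_n=2^{-n},\qquad u_n=\sqrt{v_n\mu(v_n)},\qquad w_n=\frac{v_n}{u_n}=\frac{u_n}{\mu(v_n)} .
\]
Then $u_{n+1}\le u_n/\sqrt2$. The part of $\J(U)$ coming from $[v_{n+1},v_n]$ lies between $w_n/2$ and $w_{n+1}$. So $\J(U)=\infty$ if and only if $\sum w_n=\infty$.

(a) Call $n$ \emph{good} if $\mu(v_{n+1})\le\frac23\mu(v_n)$. From $1+2g\le(1+g)^2$ and \eqref{dil} we get $\mu(2g)\le2(1+g)^\kappa\mu(g)$ for $g\le1/2$. Hence $w_{n+1}^2/w_n^2\le(1+v_{n+1})^\kappa$ for every $n$, and these bounds have a finite product. If $n$ is not good, the same ratio is less than $3/4$. So at the $j$-th index that is not good we have $w_n^2\le C(3/4)^j$. It follows that
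\begin{equation}\label{good}
\sum_{n\text{ good}}w_n=\infty .
\end{equation}
Comparison with geometric series also gives, for $d>0$ and $0<g<1$,
\begin{equation}\label{geom}
\sum_{n:\,u_n>d}\frac1{u_n}\le\frac4d,\qquad
\sum_{n\text{ good}:\,v_n>g}\frac1{\mu(v_n)}\le\frac3{\mu(g)} .
\end{equation}

Let $x_1<x_2$, and put
\[
Q=Q(x_2),\qquad D=X(x_2)-X(x_1),\qquad G=Z(x_1)/Z(x_2)-1 .
\]
Under $Q$ the process $D$ is a submartingale and $G$ is a martingale. The product $DG$ is a nonnegative local martingale, hence a supermartingale. Moreover $D_0,G_0>0$ and $\{D_T=0\}=\{G_T=0\}$. For all large $n$ we may apply Lemma~\ref{weak} with $(u_n,v_n)$. After division by $u_n^2$ it gives
\[
w_nQ(D_T=0)\le E^Q\Big[\frac{G_T}{u_n}1_{\{0<D_T<u_n\}}+\frac{D_T}{\mu(v_n)}1_{\{0<G_T<v_n\}}\Big].
\]
By \eqref{geom}, the sum of the right-hand sides over good $n$ is at most
\[
4E^Q\Big[\frac{G_T}{D_T}1_{\{D_T>0\}}\Big]+3E^Q\Big[\frac{D_T}{\mu(G_T)}1_{\{0<G_T<1\}}\Big].
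\]
Both terms are finite. For the first, the mean value theorem and the bound on $R$ give
\[
\frac{G_T}{D_T}\le C\big(1+|X_T(x_1)|+|X_T(x_2)|\big)\frac{Z_T(x_1)}{Z_T(x_2)},
\]
and both terminal wealths are $Q(x_1)$-integrable. For the second, the definition of $\mu$ gives $D_T/\mu(G_T)\le\wt U(Z_T(x_2))/Z_T(x_2)$, which is $Q$-integrable.

In view of \eqref{good}, $Q(D_T=0)=0$. Applying this to all rational pairs and using Proposition~\ref{cont}(i), we obtain (a).

(b) \emph{Choice of parameters.} Now $\sum w_n<\infty$. Choose $z_n>0$ such that
\[
\Delta_n:=\wt U'((1+v_n)z_n)-\wt U'(z_n)\ge\tfrac12\,\mu(v_n)\,\wt U(z_n)/z_n ,
\]
and put $e_n=-\wt U'(z_n)$. Then $u_n/\Delta_n\le2w_nz_n/\wt U(z_n)\le2w_n$. So for large $n$ we can define $q_n\in(0,1)$ by
\begin{equation}\label{st1}
u_n=q_n\Delta_n+(1-q_n)u_{n+1},
\end{equation}
and $q_n\le u_n/\Delta_n$. Using \eqref{dil} we get
\begin{equation}\label{sum2}
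\sum_nq_n\Big(\frac{\wt U(z_n)}{z_n}+1+|e_n|+\Delta_n\Big)<\infty .
\end{equation}
Fix $\xi_*$ with $R(\xi_*)>0$ and put
\[
\xi_n=\xi_*+\sum_{j\ge n}q_j(e_j-\xi_*)\prod_{i=n}^{j-1}(1-q_i),\qquad
\gamma_n=\frac{U'(\xi_{n+1}-u_{n+1})}{U'(\xi_{n+1})}-1 .
\]
Then $\xi_n\to\xi_*$ and
\begin{equation}\label{st2}
\xi_n=q_ne_n+(1-q_n)\xi_{n+1}.
\end{equation}
Also $\gamma_n\sim R(\xi_*)u_{n+1}$, so $v_n/\gamma_n\sim2w_{n+1}/R(\xi_*)$. For large $n$ we can therefore define $r_n\in(0,1)$ by
\begin{equation}\label{st3}
v_n=r_n\gamma_n+(1-r_n)v_{n+1},
\end{equation}
and $r_n\le v_n/\gamma_n$ is summable.

\emph{The market.} Take $n_0$ large. For $n\ge n_0$ let stage $n$ be
\[
[(1-2^{-n})T/2,\ (1-2^{-n-1})T/2].
\]
This time the stages run forwards and accumulate at $T/2$. Define
\[
\begin{array}{c|ccc}
\text{outcome}&\hat X&\hat D&\hat G\\ \hline
H_n&e_n&\Delta_n&v_n\\
N_n&\xi_{n+1}&u_{n+1}&\gamma_n\\
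\text{none}&\xi_*&0&0
\end{array}
\]
and $\zeta=U'(\hat X)$. In every row $U'(\hat X-\hat D)=(1+\hat G)\zeta$. Condition \eqref{zeta} follows from \eqref{sum2}. The variable $\hat G$ is bounded and nonnegative, and
\[
|\hat X|+\hat D\le\Lambda:=C+\sum_n(|e_n|+\Delta_n)1_{H_n}\in L^1(Q).
\]

Iterating \eqref{st1}, \eqref{st2} and \eqref{st3} and passing to the limit, we find that the conditional mean of $(\hat X,\hat D,\hat G)$ is $(\xi_n,u_n,v_n)$ given $A_n$. Given $A_n\setminus H_n$ it is $(\xi_{n+1},u_{n+1},v_n)$. So $\hat X$ and $\hat D$ have zero gaps at all $N_n$, and $\hat G$ has zero gaps at all $H_n$. Hence
\[
X^1_t=E^Q[\hat X-\hat D|F_t],\qquad X^2_t=E^Q[\hat X|F_t]
\]
are wealth processes, with capitals $x_1=\xi_{n_0}-u_{n_0}$ and $x_2=\xi_{n_0}$. The measures $Q^1$ and $Q^2$ given by
\[
dQ^1/dQ=(1+\hat G)/(1+v_{n_0}),\qquad Q^2=Q
\]
belong to $\M_f^e$, and $U'(X_T^i)$ is a constant multiple of $dQ^i/dP$.

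\emph{Optimality.} Under any $Q'\in\M^e$ the process $B$ is an $F$-Brownian motion, by L\'evy's theorem. As $\Lambda$ is a functional of $B$ alone, it is $Q'$-integrable and
\[
|X^i_t|\le E^Q[\Lambda|F_t]=E^{Q'}[\Lambda|F_t].
\]
So $X^i$ is a true $Q'$-martingale. Apply Lemma~\ref{comp} to $(X^i,Q^i)$ and $(X(x_i),Q(x_i))$. Since the two processes start at the same point, it gives $X^i=X(x_i)$.

If the outcome is ``none'', then $X^1=X^2=\xi_*$ on $[T/2,T]$. As $n_0\to\infty$, the $Q$-integral of $1/\zeta$ over this event tends to $1/U'(\xi_*)$. Its integral over the complement is at most $\sum_{n\ge n_0}(q_n/z_n+Cr_n)$, which tends to zero. So the $P$-probability of the event tends to one.
\end{proof}

\begin{corollary}
Let $U\in C^2$ be a utility function with $R(x)\le C(1+|x|)$. The optimal wealth is a flow of homeomorphisms of $\R$ in every market if and only if $\I(U)=\J(U)=\infty$. The condition $\J(U)=\infty$ holds whenever $R(x)\ge c/(1+|x|)$ for some $c>0$ and all $x$.
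\end{corollary}

\begin{proof}
The first statement combines Proposition~\ref{cont} with Theorems~\ref{main} and~\ref{mono}. Under the lower bound on $R$, \eqref{dil} gives
\[
z\wt U''(z)=1/R(-\wt U'(z))\le C\wt U(z)/z .
\]
Hence $\mu(g)\le Cg$, and $\J(U)=\infty$.
\end{proof}

\begin{remark}
Both cases of Theorem~\ref{mono} occur with bounded risk aversion. Let $R(x)=\log^{-\beta}(e+1/|x|)$ with $\beta>0$, and put $f(x)=\int_0^xR$. Then $\wt U'(z)=f^{-1}(\log(z/U'(0)))$. The function $f^{-1}$ is odd and is concave on $[0,\infty)$, and $f^{-1}(g)\asymp g\log^\beta(e/g)$ on $(0,1]$. Hence $\mu(g)\asymp g\log^\beta(e/g)$. So coalescence occurs in some market exactly when $\beta>2$.

Coalescence does not require a zero of $U''$. Take a smooth $\phi$ with $\phi'>0$, such that $U$ is exponential near $+\infty$. On $[1,\infty)$ let $\phi'$ be bounded and $\phi(x)\asymp x$, with $\phi(2\cdot4^k)/\phi(4^k)\to1$. Choosing $z=\phi(4^k)$ with $k$ large and using \eqref{growth}, we get $\mu(g)\ge1/2$ for all $g$. Thus $\J(U)<\infty$.
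\end{remark}

\end{document}
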